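# One Watcher per Player: Learning Equilibrium in Resource Selection Games with Sparse Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who repeatedly choose among $K$ resources with unknown nondecreasing cost functions, valued in $(0,1]$. Socially optimal learning $\epsilon$-equilibria are known to exist when everybody observes all actions. We determine how much of this observation is needed. Each player sees her own cost exactly, and a commonly known directed graph specifies who watches whom. Call a learning $\epsilon$-equilibrium *fair* if every player's cost is within $\epsilon$ of an equal share of the optimal social cost. If every player has a watcher, fair and socially optimal learning $\epsilon$-equilibria exist for all $\epsilon>0$. The graph may be disconnected, and a watcher needs only one noisy bit per stage. If some player has no watcher, the best $\epsilon$ attainable by a fair equilibrium is $\Theta(\min\{1,K/n\})$. The upper bound uses own costs only. With two unwatched players, the lower bound holds even without fairness. Both constructions converge in polynomially many stages.

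## 1. Introduction

A *resource selection game* has $n$ players and $K$ resources. Everyone picks a resource, and each of the $l$ users of resource $k$ pays $c_k(l)$. These games form a basic class of congestion games (Rosenthal 1973). When the cost functions are unknown and the game is repeated, the players have to learn, and a player may profit by distorting what the others learn. A *learning equilibrium* (Brafman & Tennenholtz 2004) is a profile of algorithms from which no unilateral deviation is profitable, whatever the true costs are.

Ashlagi, Monderer, and Tennenholtz (2007) constructed socially optimal learning $\epsilon$-equilibria for these games. Their algorithm, LE-RS, splits the optimal cost equally. It relies on all players seeing all actions, so that they identify a deviator together and know what each of them has learned. Tennenholtz and Zohar (2009) extended the result to symmetric congestion games, and to models with a limited view of the others' actions. We ask which of the $n(n-1)$ lines of observation are needed, and what is lost without them.

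The theory of repeated games suggests that a fairly rich network is required. Even with known payoffs, the folk theorem of Ben-Porath and Kahneman (1996) uses two observers per player together with public announcements, and that of Renault and Tomala (1998) uses a 2-connected graph. Scarsini and Tomala (2012) sustain cooperation in congestion games from cost observations, but the game is known. Work on bandit feedback (Cui et al. 2022; Dadi et al. 2024) seeks equilibria of the stage game, and does not require the algorithms themselves to be in equilibrium.

We give an answer for every monitoring graph, assuming bounded nondecreasing costs, each observed exactly by the player who pays it.

- If every player is watched by at least one other player, the equal share of the optimum is sustained for every $\epsilon>0$. Isolated pairs of mutual watchers suffice. A watcher need only receive a noisy indication of whether the watched player shares her resource.
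- With no watchers at all, the equal share is sustained up to $\epsilon=5K/n$.
- This order is optimal as soon as one player is unwatched. If two are unwatched, no learning equilibrium does better, however inefficient or unequal it is.

To our knowledge, neither the sufficiency of one watcher nor the rate $K/n$ was known.

Several ingredients have precedents. The rotation of an optimal profile comes from LE-RS, as does the observation that a deviator who keeps blocking a measurement punishes herself. Optimism about unknown costs follows Brafman and Tennenholtz (2002). In multi-player bandits, Boursier and Perchet (2020) send messages through collisions that a deviator cannot erase. They also prove an impossibility result by letting a deviator conceal an arm by occupying it, and our lower bound is a quantitative use of that idea. Lemma 3 adapts the fixed-point argument for envy-free cake division (Stromquist 1980).

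## 2. Background: Learning equilibrium with a monitoring graph

Let $N=\{1,\dots,n\}$, $n\ge2$, and let $\mathcal M$ be a class of games with a common finite action set and costs in $(0,1]$. For $G\in\mathcal M$, let $S(G)$ be the minimal sum of the players' costs, and let $s(G)=S(G)/n$. We write $S$ and $s$ when $G$ is clear.

An unknown $G\in\mathcal M$ is played repeatedly. Players know their indices and the stage number, and they randomize privately. After each stage every player observes her own cost. Any further information comes from a commonly known directed graph on $N$ without loops, the *monitoring graph*. An edge $(i,j)$ means that $i$ *watches* $j$. We consider two kinds of edges.

- Along a *full* edge, $i$ observes the action of $j$.
- Along a *weak* edge, $i$ receives a bit saying whether $j$ chose the same action as she did. The bit is correct with probability $(1+\beta)/2$, independently of everything else, for a known $\beta\in(0,1]$.

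There is no other communication or correlation. A full edge can simulate a weak one. Let $C^i(G,\mathbf f,t)$ be the expected average cost of $i$ in the first $t$ stages under the strategy profile $\mathbf f$.

**Definition 1** *A profile $\mathbf f$ is a learning $\epsilon$-equilibrium with convergence time $T$ if*
$$C^i(G,\mathbf f,t)\le C^i(G,(g_i,\mathbf f_{-i}),t)+\epsilon$$
*for all $t\ge T$, $G\in\mathcal M$, $i\in N$ and strategies $g_i$. It is socially optimal if $\sum_iC^i(G,\mathbf f,t)\le S(G)+\epsilon$, and fair if $|C^i(G,\mathbf f,t)-s(G)|\le\epsilon$, for all such $t$, $G$ and $i$.*

The first two notions are those of Ashlagi, Monderer, and Tennenholtz (2007), and LE-RS satisfies the third as well. Our time bounds count stages, not computation.

We denote a deviating player by $d$ and call her the *adversary*. The others are *honest*. In our positive results $d$ may know $G$ and see all past actions. Our algorithms run in *cycles* of a fixed length $M$, and erase their memory after each cycle.

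**Lemma 1** *Suppose that for every $G$ and $d$, the expected average cost of $d$ in one cycle is at least $s-\Delta$ under any strategy of hers, and at most $s+\Delta$ if she follows the algorithm. Then for $\delta\in(0,1)$ the profile is a fair learning $2(\Delta+\delta)$-equilibrium with convergence time $\lceil M/\delta\rceil$. From that time on, its social cost is at most $S+n(\Delta+\delta)$.*

*Proof.* Conditional on the earlier cycles, the behavior of $d$ in a cycle is a one-cycle strategy. Hence the bounds hold in every complete cycle. An incomplete last cycle changes the average by at most $M/t\le\delta$. $\square$

## 3. Resource Selection Games

From now on the actions are the resources $R=\{1,\dots,K\}$, $K\ge2$, and $\mathcal M$ consists of all games with nondecreasing cost functions $c_k:\{1,\dots,n\}\to(0,1]$. The *load* $\sigma_k$ is the number of users of $k$. A game is *flat* if every $c_k$ is constant. Let $k^+$ be the successor of $k$ modulo $K$. To *rotate* a profile $\mathbf z$ means that in the $r$-th round player $i$ plays $z_{i+r}$, with indices modulo $n$.

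A pair $(k,l)$ with $1\le l\le n$ is a *slot*. It is *cheap* if $c_k(l)<s$.

**Observation 1** *There are at most $n-1$ cheap slots.*

Indeed, the cheap slots of a resource form an initial segment. With $n$ of them, all players could pay less than $s$ simultaneously.

Call a profile *thick* if all its loads are at least 2.

**Observation 2** *If $n\ge2K$, some thick profile has social cost at most $S+2K$.*

To see this, start from an optimal load vector and raise all loads below 2 to 2. Then lower loads above 2 until the sum is $n$. Each resource ends with load 2, or with at most its original load.

The next procedure lets a player raise an alarm through costs alone.

#### The roll call

The roll call is a fixed list of at most $2n^4K$ action profiles. Take an ordered triple $(i,j,h)$ of distinct players, a resource $k$, and $m\in\{0,\dots,n-3\}$. Let $A$ consist of the first $m$ players outside the triple. For each such choice the list contains two profiles:

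- the *low* profile, with $A\cup\{i\}$ on $k$;
- the *high* profile, with $A\cup\{i,j,h\}$ on $k$.

All remaining players are on $k^+$. We call $j$ the *sender* of these profiles.

A player *objects* if, whenever she is the sender, she chooses $k$ in the low profile and $k^+$ in the high one, and otherwise follows the list. Player $i$ is *warned* if there is a pair $(j,h)$ such that, for all $k$ and $m$, her cost in the high profile of $(i,j,h)$ is at most her cost in the low one. For $n=2$ the list is empty, and nobody objects or is warned.

**Lemma 2** *Let $n\ge3$.*

*(i) If everybody follows the list, a player is warned if and only if the game is flat.*

*(ii) Let $i,j,h$ be distinct. If $j$ objects, and every player other than $h$ follows the list or objects, then $i$ is warned whatever $h$ does.*

*Proof.* In (i), the two costs are $c_k(m+1)$ and $c_k(m+3)$. They coincide for all $k$ and $m$ exactly when the game is flat. In (ii), consider the triple $(i,j,h)$. The load on $k$ is at least $m+2$ in the low profile, and at most $m+2$ in the high one. $\square$

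An unseen adversary can shift a measured load by one. We therefore need a profile that is almost an equilibrium under all such shifts at once. A *table* $u$ consists of nondecreasing functions $u_k:\{0,\dots,n\}\to[0,1]$ with $u_k(0)=0$ and $u_k(n)=1$. It *interlaces* $G$ if
$$c_k(l)\le u_k(l)\le c_k(l+1)\qquad\text{for all }k\text{ and }1\le l\le n-1.$$

**Lemma 3** *For every table $u$ there is a mixed profile $\pi(u)$, with at most $K-1$ non-pure components, such that in every game interlaced by $u$:*

*(i) each pure component is a best response;*

*(ii) the best-response costs of the $n$ players sum to at least $S-K$.*

*Proof.* Given $y\ge0$ with $\sum_ky_k=n$, cut $[0,n]$ into consecutive intervals of lengths $y_1,\dots,y_K$. Player $r$ draws a uniform point of $[r-1,r]$ and chooses the resource whose interval contains it. At most $K-1$ players randomize between resources. The function $\phi_k(y)=E\,u_k(\sigma_k)$ is continuous and nonnegative, and it vanishes when $y_k=0$.

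Let $A_k$ be the closed set on which $\phi_k=\max_{k'}\phi_{k'}$. Every $y$ lies in some $A_k$ with $y_k>0$. The theorem of Knaster, Kuratowski, and Mazurkiewicz (1929) states that closed subsets $A_1,\dots,A_K$ of a simplex with this property have a common point. Fix one. There all the $\phi_k$ equal some $v$, and we let $\pi(u)$ be the corresponding profile.

A player who surely uses $k$ pays $E\,c_k(\sigma_k)\le v$. By moving to $k'\neq k$ she would pay $E\,c_{k'}(\sigma_{k'}+1)\ge v$. This proves (i). The expected costs of all players sum to at least $S$, and the non-pure players contribute at most $K-1$. This proves (ii). $\square$

## 4. A description of the algorithms

We use two algorithms. LE-W is for graphs in which everybody is watched, and LE-C uses costs only. This section outlines them. They are specified in Section 5 and analyzed in Section 6.

#### The LE-W algorithm

**On-path.** The players measure the cost functions and rotate an optimal profile, pausing for roll calls. They also visit random resources at a low rate. These visits let a watcher locate the player she watches, and let everybody read the current cost of each resource.

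**Off-path.** Only the adversary's watcher can be relied on to know who deviated. She becomes a *witness* and objects in the roll call. The others learn only that something is wrong, and become *settlers*.

A settler moves only when she reads a cost below her lowest reading so far. Thus the adversary cannot drive her away by crowding her resource. The adversary can conceal only one slot at a time, so the settlers eventually leave at most one cheap slot free. The witness fills it.

The adversary might object herself, in order to seize a cheap slot while there is no witness. To prevent this, anyone who has objected must play at random whenever settlers may move. If she complies, the settlers find all the cheap slots. If she does not, her watcher becomes a witness. An honest witness complies, so accusations do not spread.

#### The LE-C algorithm

**On-path.** The players rotate a best thick profile. Outside at most $2K$ positions in this profile, a profitable deviation changes an honest player's cost, and she raises the alarm.

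**Off-path.** The players rotate the profile of Lemma 3. For this they must hold the same table, although they cannot compare measurements. They sample costs under symmetric random play, which gives them nearly equal statistics. They then round these statistics at many thresholds, and use the resulting tables in turn. The adversary can cause disagreement at only a few thresholds.

## 5. The algorithms: full specification

All ties are broken by a fixed rule. The parameters are set in Section 6.

### The Algorithm LE-W

For each player fix one watcher, and call the player a *ward* of that watcher. Other edges are ignored.

**Steps.** Time is divided into *steps* of $B$ stages. Let $\delta\le1/20$, $\gamma=\delta/(10n)$ and $\mu=\gamma B/K$.

In each stage a player *tours* with probability $\gamma$, which means that she chooses a uniformly random resource. In her other stages of the step she either *stays* on one given resource, or *scatters*, choosing uniformly in those stages too.

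Let $V_i(k)$ be the set of stages of the step in which $i$ tours and draws $k$. Her *reading* $x_i(k)$ is the $\lceil2\delta\mu\rceil$-th smallest of her costs in $V_i(k)$, or 1 if there are too few. For a ward $j$ about whom she receives bits $b_t$, she computes
$$\hat q_j(k)=\frac1\mu\sum_{t\in V_i(k)}\frac{b_t-(1-\beta)/2}{\beta}.$$
The ward is *found on* $k$ if $\hat q_j(k)\ge1-\delta/2$. She is *cleared at* $k$ if $\hat q_j(k)\le1-6\delta$.

Every action profile below is played for one step, with each player staying on her resource and using her reading of it as her cost.

**Exploring.** For each $i$, $k$ and $1\le l\le n$, play a fixed profile in which $l$ players including $i$ are on $k$ and the rest are on $k^+$. Player $i$ stores her reading as her estimate of $c_k(l)$. She then computes a profile $\mathbf z^i$ that is socially optimal for her estimates.

**Epochs.** The rest of the cycle consists of $E$ epochs. Roles are updated only at the start of an epoch. A player is a *witness* if she has convicted a ward in this cycle. Otherwise she is a *settler* if she has been warned in this cycle, and a *cooperator* if not. A new settler has *home* 1 and *record* $\infty$. An epoch has three parts.

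1. *Roll call.* Witnesses object, and the others follow the list.
2. *Moving* ($n$ steps). Witnesses scatter, cooperators stay on resource 1, and settlers stay at home. After step $i$, if $i$ is a settler and $\min_kx_i(k)$ is below her record, this minimum becomes her record and a minimizer becomes her home.
3. *Main part* ($L$ steps, where $n$ divides $L$). Cooperator $i$ plays her part in the rotation of $\mathbf z^i$. Settlers stay at home. A witness starts with $g(k)=0$ for all $k$. In each step she stays on a resource $k$ minimizing $g$. If the first ward she convicted is cleared at $k$, she sets $g(k)$ to her reading of $k$.

**Conviction.** A watcher convicts her ward $j$ in any of the following cases.

- (C1) In an exploring step, $j$ is not found on her prescribed resource.
- (C2) In a roll call, $j$ is found neither to follow the list throughout nor to object throughout.
- (C3) $j$ has been found to object in this cycle, and in a later moving step she is not cleared at every resource.
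- (C4) The watcher $i$ is a cooperator who has not yet been warned, and in a main step $j$ is not found where the rotation of $\mathbf z^i$ puts her.

### The Algorithm LE-C

Here $n>5K$, and profiles are played for single stages, without tours.

**Sampling.** For each $k$ and $1\le l\le n-1$ there is a block of $B$ stages. In each of them, every player chooses $k$ with probability $y=l/n$, and $k^+$ otherwise. Let $Y\sim\mathrm{Bin}(n-2,y)$. For $a=1,\dots,J$ put
$$\tau_a=\frac{2a-1}{2J},\qquad Q_a=\Pr(Y\le l-1)-\tau_a\Pr(Y=l-1).$$
Player $i$ sets $u^{i,a}_k(l)$ to the $\lceil Q_ayB\rceil$-th smallest cost she paid on $k$ in the block, or to 1 if there are too few. With the values 0 and 1 at loads 0 and $n$, this defines $u^{i,a}$. If it is not nondecreasing, she replaces it by a fixed table.

**Exploring.** For all $i\ne h$, $k$ and $2\le l\le n-1$, play two profiles in which $l$ players including $i$ are on $k$ and the rest are on $k^+$. Player $h$ is on $k$ in exactly one of the two.

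If the costs of $i$ in her profiles for some $(k,l)$ are not all equal, she is *alarmed*. Otherwise these costs are her estimates of $c_k(l)$, and she computes a thick profile $\mathbf z^i$ of least estimated social cost. The loads of a thick profile lie between 2 and $n-2$, so her estimates suffice.

**Epochs.** There are $E$ epochs, each consisting of a roll call and a main part of $nJ$ stages.

- A player who was alarmed before the epoch began objects in the roll call. Then, for $a=1,\dots,J$, she plays her part in the rotation of $\pi(u^{i,a})$ for $n$ stages.
- Any other player follows the list, and then plays her part in the rotation of $\mathbf z^i$. She becomes alarmed if she is warned, or if her cost in a main stage differs from the one her estimates predict.

An alarm lasts until the end of the cycle.

## 6. Analysis

**Theorem 1** *Let $n,K\ge2$, and let $\mathcal M$ be the class of resource selection games with nondecreasing costs in $(0,1]$.*

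*(a) If every player is watched, even along weak edges only, then for every $\epsilon>0$ there is a fair and socially optimal learning $\epsilon$-equilibrium. Its convergence time is polynomial in $n$, $K$, $1/\epsilon$ and $1/\beta$.*

*(b) For every monitoring graph, including the empty one, there is a fair learning $(5K/n)$-equilibrium with convergence time polynomial in $n$.*

*(c) Let $\epsilon<\frac{K-1}{8(n+K-1)}$, and allow full edges. If some player is unwatched, there is no fair learning $\epsilon$-equilibrium. If two are unwatched, there is no learning $\epsilon$-equilibrium. For socially optimal equilibria, both statements hold for all $\epsilon<1/16$.*

Thus the infimum of the values of $\epsilon$ attainable by fair equilibria is 0 if everybody is watched. Otherwise it lies between $\frac1{32}\min\{1,K/n\}$ and $5\min\{1,K/n\}$.

### Proof of part (a)

Consider one step. Let $q_j(k)$ be the fraction of its stages in which $j$ uses $k$. Say that $d$ *hides* $k$ if $q_d(k)>1-5\delta$. She hides at most one resource. Let $\nu_i(k)\le n-2$ be the number of honest players other than $i$ who stay on $k$.

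**Lemma 4** *Let $\rho>0$. There is a $B$, polynomial in $n,K,1/\delta,1/\beta$ and $\log(1/\rho)$, with the following property. After any history, if at most one honest player scatters in the step, then with probability at least $1-\rho$ all of the following hold, for all $k$, all honest $i$ and all honest watchers.*

- *(S1) $x_i(k)$ is $c_k(\nu_i(k)+1)$ or $c_k(\nu_i(k)+2)$. It is the former unless $d$ hides $k$.*
- *(S2) A player who follows the algorithm is found on $k$, and nowhere else, if she stays on $k$. She is cleared everywhere if she scatters.*
- *(S3) If $d$ is found on $k$, then $q_d(k)\ge1-\delta$, $x_i(k)=c_k(\nu_i(k)+2)$, and $d$ hides no other resource.*
- *(S4) If $d$ is cleared at $k$, she does not hide $k$. Otherwise $q_d(k)\ge1-7\delta$.*
- *(S5) Honest players tour in at most a fraction $\delta$ of the stages.*

*Proof.* Put $\zeta=\delta/10=n\gamma$. Given the past, the players' choices in a stage are independent. Each of the $O(nK)$ sums below differs from the sum of its conditional expectations by a martingale with increments at most $2/\beta$. By the Azuma–Hoeffding inequality, the difference exceeds $\zeta\mu$ with probability at most $2\exp(-\zeta^2\gamma^2\beta^2B/(8K^2))$. Choose $B$ so that these probabilities sum to at most $\rho$, and suppose that none of these events occurs.

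Given the current action of $j$, a stage contributes to $\mu\hat q_j(k)$ an expected $\gamma/K$ if $j$ uses $k$, and 0 otherwise. Hence $|\hat q_j(k)-q_j(k)|\le\zeta$. A player staying on $k$ has $q_j(k)\ge1-\gamma-\zeta$. A scattering player has $q_j(k)\le1/2+\zeta$ for all $k$. Honest tours occur in at most a fraction $n\gamma+\zeta$ of the stages. This gives (S2), (S4), (S5) and the assertions about $q_d$ in (S3).

Fix $i$ and $k$, and write $\nu=\nu_i(k)$ and $q=q_d(k)$. Call a stage *quiet* if no honest player other than $i$ tours. Call it *clean* if, in addition, no honest scatterer other than $i$ is on $k$. A stage is clean with probability at least $(1-n\gamma)/2\ge0.45$. Conditioning on the current action of $d$, we see that $V_i(k)$ contains:

1. at most $2\zeta\mu$ stages that are not quiet;
2. at least $(0.45-\zeta)\mu$ clean stages;
3. at least $(0.45(1-q)-\zeta)\mu$ clean stages with $d$ off $k$;
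4. at most $(1-q+\zeta)\mu$ stages with $d$ off $k$.

The load is at least $\nu+1$ in quiet stages and at most $\nu+2$ in clean ones. By 1 and 2, the $\lceil2\delta\mu\rceil$-th smallest load in $V_i(k)$ is $\nu+1$ or $\nu+2$. If $q\le1-5\delta$, then by 3 at least $2\delta\mu$ stages have load $\nu+1$, so it is $\nu+1$. If $q\ge1-\delta$, then by 1 and 4 at most $1.3\,\delta\mu$ stages have load below $\nu+2$, so it is $\nu+2$. Since $c_k$ is nondecreasing, the reading is the cost of this load. $\square$

Assume $\epsilon\le1$ and set $\delta=\epsilon/(24n)$. Take the least admissible integers
$$L\ge(2n^4K+n+K)/\delta,\qquad E\ge(2n^2K+3)/\delta.$$
Let $\rho$ be $\delta/n$ divided by the number of steps in a cycle. The cycle length is then polynomial. Say that a step *fails* if the hypothesis of Lemma 4 holds and its conclusion does not. With probability at least $1-\delta/n$, no step of the cycle fails.

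**On-path cost.** Suppose that everybody follows LE-W. With probability at least $1-\delta$, no step fails for any of the $n$ choices of $d$. By induction on the steps, (S1)–(S3) show that every player is found where she should be, all readings are exact, and nobody is convicted.

If $G$ is not flat, or if $n=2$, nobody is warned, and all rotate the same optimal profile. Otherwise all are warned in the first roll call. They rotate the optimum in epoch 1, and settle on a cheapest resource in epoch 2, where each pays $s$.

In both cases, a player's average cost in the main parts is at most $s+2\delta$, by (S3) and (S5). The other parts take at most a fraction $2\delta$ of the cycle. Her expected average cost is therefore at most $s+5\delta$.

**The adversary's cost.** In a flat game nobody ever pays less than $s$. So let $G$ be non-flat, let $d$ use any strategy, and assume that no step fails.

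Let $w$ be the watcher of $d$. Let $e$ be the first epoch in which $w$ convicts $d$ or finds her to object. Exploring counts as epoch 0, and $e=\infty$ if there is no such epoch.

**Claim 1:** *No honest player convicts an honest player. In epochs $1,\dots,e$, all honest players are cooperators with exact estimates. From epoch $e+2$ on, no honest player is a cooperator.*

*Proof.* Consider the play up to the first conviction of an honest player by an honest player. Until then $w$ is the only possible honest witness, so (S1)–(S5) hold. We show that no such conviction occurs.

By (S2), rules (C1) and (C2) never apply to an honest ward. Neither does (C3), because an honest objector is a witness and scatters in all later moving steps. It remains to consider (C4).

Before epoch $e$, the adversary is found at her prescribed place in all exploring and roll call steps. By (S1) and (S3), the readings in these steps are exact. So if $e\ge1$ the estimates are exact, and by Lemma 2(i) no honest player is warned before epoch $e$. Roles change only between epochs. Hence all honest players rotate the same profile in epochs $1,\dots,e$, and (C4) does not apply to them there.

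If $w$ finds $d$ to object in epoch $e$, then by (S1) and (S3) the readings equal the costs produced by an objection. All honest players are warned, by Lemma 2(ii) with $j=d$.

Otherwise $w$ convicts $d$ in epoch $e$. She is then a witness in epoch $e+1$, and objects if $n\ge3$. By (S1), each reading is a cost produced by some action of $d$. So Lemma 2(ii) with $h=d$ shows that all other honest players are warned.

In either case no honest player uses (C4) after epoch $e$, and none is a cooperator after epoch $e+1$. $\square$

**Claim 2:** *At all times, and for every slot $(k,l)$, fewer than $l$ honest settlers with home $k$ have a record below $c_k(l)$.*

*Proof.* The property survives removing a settler, or adding one with record $\infty$. Treat an update as a removal followed by an arrival. A settler who arrives at the home $k$ of $m$ others has a record of at least $c_k(m+1)$, by (S1). She is therefore not counted for $l\le m+1$. For $l>m+1$, there are fewer than $l$ settlers on $k$ altogether. $\square$

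Call an epoch *regular* if it comes after epoch $e+1$, no honest record changes in it, and it is not the epoch in which $w$ first convicts $d$. Each record decreases through values of the cost functions, so it changes at most $nK$ times. Hence at most $n^2K+3$ epochs from $e$ on are not regular.

In a regular epoch, let $m_k$ be the number of honest settlers with home $k$. A *hole* is a cheap slot $(k,l)$ with $l>m_k$.

**Claim 3:** *In a regular epoch there is at most one hole if $w$ is a witness, and there is none otherwise.*

*Proof.* The number $r$ of honest settlers is $n-2$ in the first case and $n-1$ in the second. Suppose that there are more than $n-1-r$ holes. By Observation 1, one of the $r$ slots $(k,l)$ with $l\le m_k$ is not cheap. By Claim 2, some settler $i$ has a record of at least $s$. Consider her moving step, in which $\nu_i(k)\le m_k$ for all $k$.

If $w$ is not a witness, then $d$ has been found to object and is not convicted in this epoch. By (C3) and (S4), she hides nothing. On a resource $k$ with a hole, $x_i(k)\le c_k(m_k+1)<s$.

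If $w$ is a witness, there are two holes. If they lie on different resources, one of these is not hidden, and its reading is again below $s$. If both lie on $k$, then $x_i(k)\le c_k(m_k+2)<s$.

In every case the record of $i$ changes, which contradicts regularity. $\square$

**Claim 4:** *In all but $K$ main steps of a regular epoch, the adversary's average cost is at least $s-8\delta$.*

*Proof.* By (S5), ignoring the stages with honest tours loses at most $\delta$. If $w$ is not a witness there is no hole, and $d$ pays at least $s$ in all other stages.

Let $w$ be a witness. By (S1) and (S4), each $g(k)$ is either 0 or $c_k(m_k+1)$, so $g$ changes in at most $K$ steps. Take any other step, and let $w$ stay on $k$. Since there is at most one hole, $c_k(m_k+2)\ge s$.

If $d$ is not cleared at $k$, she spends at least a fraction $1-7\delta$ of the step on $k$, where she pays $c_k(m_k+2)$ in the stages without honest tours.

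If she is cleared at $k$, then $g(k)=c_k(m_k+1)$, because $g$ does not change. For every $k'$,
$$c_k(m_k+1)=g(k)\le g(k')\le c_{k'}(m_{k'}+1).$$
A hole on $k'\ne k$ would thus imply a second hole on $k$. Hence $d$ pays at least $s$ on every resource. $\square$

In the main part of an epoch before $e$, the adversary is always found at her place in the rotation. Her average cost there is at least $s-2\delta$, by (S3) and (S5).

The steps covered neither by this bound nor by Claim 4 make up at most a fraction $2\delta$ of the cycle, by the choice of $L$ and $E$. Allowing for failed steps, her expected average cost is at least $s-11\delta$. Lemma 1 with $\Delta=11\delta$ proves (a). $\square$

### Proof of part (b)

If $n\le5K$, every profile qualifies. Let $n>5K$, and let the players use LE-C.

**Lemma 5** *Let $\rho>0$. There is a $B$, polynomial in $n$, $J$ and $\log(1/\rho)$, such that against any adversary the following hold with probability at least $1-\rho$. Every table $u^{i,a}$ of an honest player interlaces $G$. For all but at most $nK$ values of $a$, all honest players have the same table $u^{i,a}$.*

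*Proof.* Fix the block of $(k,l)$, and let $q$ be the fraction of its stages in which $d$ uses $k$. Put $P=\Pr(Y=l-1)$ and $\zeta=1/(4nJ)$. The mode of $Y$ is $\lfloor(n-1)l/n\rfloor=l-1$, so $P\ge1/n$. Thus $\tau_aP$ and $(1-\tau_a)P$ are both at least $2\zeta$.

For honest $i$, let $H_i(\lambda)$ be the number of stages in which $i$ is on $k$ with load at most $\lambda$, divided by $yB$. In each stage, the number of other honest players on $k$ is distributed as $Y$, independently of the current actions of $i$ and $d$. Since $y\ge1/n$, the Azuma–Hoeffding inequality gives a polynomial $B$ for which, with probability at least $1-\rho$,
$$\bigl|H_i(\lambda)-\Pr(Y\le\lambda-1)+q\Pr(Y=\lambda-1)\bigr|\le\zeta \tag{1}$$
for all blocks, all honest $i$ and all $\lambda$.

By (1),
$$H_i(l-1)\le\Pr(Y\le l-2)+\zeta<Q_a<\Pr(Y\le l-1)-\zeta\le H_i(l+1).$$
So $u^{i,a}_k(l)$ equals $c_k(l)$ if $H_i(l)\ge Q_a$, and $c_k(l+1)$ otherwise. The table is therefore nondecreasing and interlaces $G$.

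Also by (1), $H_i(l)-Q_a$ is within $\zeta$ of $(\tau_a-q)P$. Its sign is the same for all honest players unless $|\tau_a-q|\le1/(4J)$. This happens for at most one $a$ per block, and there are fewer than $nK$ blocks. $\square$

Set $\delta=1/(5n)$, $J=2n^3K/\delta$ and $\rho=\delta/n$. Roll calls then take at most a fraction $\delta$ of the cycle, and $nK/J\le\delta$. Choose the least $E$ for which sampling, exploring and two epochs together take at most a fraction $\delta$. The cycle length is polynomial in $n$.

**On-path cost.** If $G$ is not flat, nobody is alarmed. By Observation 2, each player's average cost in the main parts is at most $s+2K/n$.

If $G$ is flat, everybody is alarmed from epoch 2 on. Apply Lemma 5 with each choice of $d$. With probability at least $1-\delta$, all tables interlace $G$, and since $G$ is flat they coincide. By Lemma 3(i), each pure component costs $s$, so the average is at most $s+K/n$.

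In both cases the expected average cost in a cycle is at most $s+2K/n+3\delta$.

**The adversary's cost.** Let $e$ be the first epoch in which an honest player becomes alarmed. Exploring counts as epoch 0, and $e=\infty$ if there is no alarm.

Suppose $e\ge1$. Consider the two exploring profiles of an honest $i$ for $(k,l)$ with $h=d$. Where $d$ should be on $k$, player $i$ pays at most $c_k(l)$. In the other profile she pays at least $c_k(l)$. She was not alarmed, so her estimate is exact. Hence all honest players compute the same best thick profile $\mathbf z$.

In a main stage of an epoch before $e$, every honest player pays exactly her cost in the rotated $\mathbf z$. If the resource assigned to $d$ has load at least 3 in $\mathbf z$, the realized profile is thick whatever she does. Its social cost is at least that of $\mathbf z$, so $d$ pays at least her assigned cost. At most $2K$ components of $\mathbf z$ lie on resources with load 2. Her average cost in such a main part is thus at least $s-2K/n$.

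An honest player objects in epoch $e+1$. By Lemma 2(ii) with $h=d$, all honest players are alarmed at the start of every epoch from $e+2$ on. Condition on the history before such an epoch, and assume the conclusion of Lemma 5. For all but a fraction $\delta$ of the values $a$, the honest players rotate the same profile $\pi(u)$, where $u$ interlaces $G$. In these $n$ stages $d$ takes each position once, and by Lemma 3(ii) she expects to pay at least $S-K$. Her expected average cost in the main part is therefore at least $s-K/n-\delta$.

Sampling, exploring and epochs $e$ and $e+1$ reduce the bound by at most $\delta$ together. The roll calls and the failure probability of Lemma 5 each reduce it by at most $\delta$ more. Her expected average cost in the cycle is thus at least $s-2K/n-4\delta$. Lemma 1 gives a fair learning equilibrium with error $4K/n+10\delta\le5K/n$. $\square$

### Proof of part (c)

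Let $G^0$ be the flat game with $c_K\equiv1/2$ and $c_k\equiv1$ for $k<K$. For $k<K$ and $\alpha\in(0,1/2)$, let $G^k$ differ from $G^0$ only in that $c_k(1)=\alpha$.

Let $\mathbf f$ be a learning $\epsilon$-equilibrium with convergence time $T$. In $G^0$ each player can secure the cost $1/2$. So she spends an expected fraction of at most $2\epsilon$ of the first $T$ stages off resource $K$. Hence some $k<K$ has expected average load at most
$$\lambda=\frac{2n\epsilon}{K-1}.$$

Let $d$ be unwatched, and let her always choose $k$ in $G^k$. No other player is ever alone on $k$. Each of them thus pays $1/2$ on resource $K$ and 1 elsewhere, as in $G^0$, and none of them receives a signal about $d$. By induction on the stages, their joint play has the same distribution as under $\mathbf f$ in $G^0$.

Thus $d$ has company in an expected fraction of at most $\lambda$ of the stages, and her expected average cost is at most $\alpha+\lambda$. The equilibrium condition gives
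$$C^d(G^k,\mathbf f,T)\le\alpha+\lambda+\epsilon. \tag{2}$$
The same $k$ works for every unwatched player and every $\alpha$.

In any stage of $G^k$, at most one player pays less than $1/2$. Hence $s(G^k)\ge1/4$, and fairness forces the left side of (2) to be at least $1/4-\epsilon$. If two players are unwatched, the left side is at least $1/4$ for one of them, with no fairness assumption.

Letting $\alpha\to0$, in both cases we get $\lambda+2\epsilon\ge1/4$, that is,
$$\epsilon\ge\frac{K-1}{8(n+K-1)}.$$
If $\mathbf f$ is socially optimal, the total expected average load off resource $K$ in $G^0$ is at most $2\epsilon$. We may then take $\lambda=2\epsilon$, which gives $\epsilon\ge1/16$. $\square$

The theorem leaves one case open. When exactly one player is unwatched, we do not know whether equilibria that give up fairness exist for every $\epsilon>0$. By (2), they would have to give her almost zero cost in some game in which the equal share is at least $1/4$.
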